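# Certifying Counterfactual Distributions under Interference with Diminishing Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

The outcome distribution under global treatment can be estimated from a Bernoulli trial on a network if each unit's distribution function is additive in its neighbours' treatments. The RUMI estimator of Shankar, Sinha and Fiterau rests on this assumption, which they describe as untestable without further conditions. We show that the trial itself can check it when outcomes are bounded and treatment weakly helps every unit with diminishing returns. Additivity is then equivalent to the vanishing of one estimable number $\kappa$, and the integrated bias of RUMI is at most $2\sqrt\kappa$, whatever the order of interaction.

This gives a test of additivity, and finite-sample confidence intervals for conditional value at risk that remain valid, under these sign conditions, when additivity fails. For $n$ units and a known network of degree at most $d$, put $\Delta=\sqrt{d^3/n}$. When additivity holds, the intervals have length $O(\sqrt\Delta)$. One more sign condition reduces this to $O(\Delta\log(1/\Delta))$. On clique networks with $n^\gamma\le d\le cn^{1/3}$, both rates are optimal, including the logarithm, and under monotonicity alone no valid interval shrinks uniformly over additive models. Under higher-order sign conditions we also find the minimax rate for testing motif models of every fixed order.

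**Keywords:** Interference, Counterfactual Distribution, Specification Testing, Adaptive Inference, CVaR

**Data and Code Availability** This paper is theoretical and uses no data or code.

**Institutional Review Board (IRB)** No human subjects are involved.

## 1. Introduction

A randomized trial treats part of a population, but the decision that follows is often whether to treat all of it. Under interference the two situations differ even for a treated unit, because its neighbours' treatments change. Decision makers also care about the worst outcomes, and so need the whole distribution under full rollout.

Shankar, Sinha and Fiterau, cited below as Shankar et al., estimate this distribution with an estimator called RUMI. It avoids the exponential variance of inverse propensity weighting by assuming that each unit's distribution function is additive in the treatments. They name the resulting difficulty themselves: additivity cannot be tested without more assumptions, and RUMI may be unreliable without a test. Additivity generally fails in cases such as the following.

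**(A) Best available help.** A patient benefits from the most useful treated contact. Further treated contacts add nothing.

**(B) Congestion relief.** Treating a patient removes load from a shared resource, and delay is a convex function of the remaining load.

**(C) Transmission chains.** Exposure is a weighted count of the chains of contacts in which nobody is vaccinated.

These cases share a qualitative feature: treatment helps, and it helps less when others are already treated. We ask whether that knowledge lets a trial vouch for its own extrapolation. A test alone would not be enough, since failing to reject does not bound the bias. We want intervals that are valid whether or not additivity holds, and short when it does.

Mean outcomes cannot provide such intervals. Under diminishing returns, the mean can be linear in the treated fraction over the range seen in the trial and flat just beyond it. We show that the outcome distribution carries the missing information.

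**Contributions.** We study Bernoulli trials with outcomes in $[0,1]$ on a known network of degree at most $d$. Under monotonicity and diminishing returns, one second-order statistic both characterizes additivity and bounds the bias of RUMI (Theorem 1). A third sign condition gives a much tighter bound for tail risk (Theorem 2).

We then determine how short a valid interval for conditional value at risk (CVaR) can be when the truth is additive (Theorems 4 and 5). With $\Delta=\sqrt{d^3/n}$, the answer is as follows.

| Coverage is required under | Optimal length over additive models |
|---|---|
| monotonicity | $1$ |
| monotonicity and diminishing returns | $\sqrt\Delta$ |
| three or more sign conditions | $\Delta\log(1/\Delta)$ |

The upper bounds hold on every network. The matching lower bounds hold on disjoint cliques with $n^\gamma\le d\le cn^{1/3}$, for any fixed $\gamma>0$ and fixed CVaR level in $(0,1)$. On those networks, three sign conditions alone do not permit consistent estimation (Remark 2). The intervals shrink because the data certify additivity.

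We also test motif models at the minimax rate under higher-order sign conditions (Theorems 3 and 6), and give a certificate for staggered rollouts that does not use the network (Proposition 1).

## 2. Preliminaries

### 2.1. Notation

There are $n$ units. Treatments $Z_j$ are independent Bernoulli$(p)$, where $p\in(0,1)$ is fixed, and $\bar p=1-p$. We index potential outcomes by the **untreated** set, which in the trial is $V=\{j:Z_j=0\}$.

Unit $i$ has a response function $y_i$ with values in $[0,1]$, and we observe $Y_i=y_i(V)$. Larger outcomes are worse. For a benefit, replace $Y_i$ by $1-Y_i$. The functions $y_i$ may be fixed, or random and independent of each other and of $Z$. They need not be identically distributed.

Each $y_i$ depends only on treatments in a known set $\mathcal N_i$. We assume that $|\mathcal N_i|\le d$ and that every $j$ lies in at most $d$ of these sets.

The target is $F^1(t)=n^{-1}\sum_i\Pr(y_i(\emptyset)\le t)$. Put
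$$\phi_t(y)=(y-t)_+,\qquad L(t)=\int\phi_t\,dF^1,\qquad \mathrm{CVaR}_\tau=\min_{t\in[0,1]}\{t+L(t)/\tau\}.$$
The last quantity is the mean of the worst fraction $\tau$ of outcomes (Rockafellar and Uryasev, 2002), and $L(0)$ is the overall mean. The Wasserstein distance $W_1(F,G)=\int_0^1|F-G|$ equals the integrated absolute difference between quantiles.

For a set function $y$ and $S\subseteq V$, let
$$\nabla_Sy(V)=\sum_{T\subseteq S}(-1)^{|T|}y(V\setminus T).$$
Thus $\nabla_jy(V)$ is the improvement from treating $j$. We write $e_k$ for the $k$th elementary symmetric polynomial. Constants $c,C>0$ depend only on $p$, $\tau$, the error level $\alpha$ and the motif order $\beta$.

### 2.2. Related Work

The weights of RUMI are those of the pseudoinverse estimator (Swaminathan et al., 2017) and of the low-order estimator of Cortez-Rodriguez et al. (2023). Chaudhari et al. (2024) apply them to additive distribution functions for slates. Jin et al. (2026) and Wang et al. (2026) develop inference for quantile effects between specified exposure states. These works do not certify an extrapolation to an exposure that is essentially never observed.

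Athey et al. (2018) give randomization tests for hypotheses about interference. Tiwari and Basu (2026) propose tests of model specification, including the interaction order. Gao et al. (2026) show that exposure mappings alone do not allow uniformly informative specification tests, and give a consistent test of no interference against a linear-in-means model. Our alternatives are nonparametric, and our statistic also bounds the error at full rollout.

Monotone and concave responses are classical tools for partial identification (Manski, 1997), and Choi (2017) uses monotonicity in network experiments. Diminishing returns is standard in models of influence (Kempe et al., 2003). Our third sign condition corresponds to the second-order supermodularity of Korula et al. (2018).

Confidence intervals generally cannot adapt within symmetric smoothness classes (Low, 1997; Armstrong and Kolesár, 2018), but can under shape constraints (Dümbgen, 2003; Cai et al., 2013). We follow that principle. Here the constraints apply to individual responses, each observed once, and the target is far from the observed assignments. Theorem 1 is also similar in spirit to the stability theorem of Friedgut et al. (2002) for Boolean functions.

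## 3. Certified RUMI

For $k\ge0$ define
$$W_{i,k}=\sum_{\substack{S\subseteq\mathcal N_i\\|S|=k}}\prod_{j\in S}\frac{Z_j-p}{p},\qquad H_k(t)=\frac1n\sum_iW_{i,k}\mathbb I\{Y_i>t\},\qquad \sigma_k^2=\frac dn\binom dk\Big(\frac{\bar p}{p}\Big)^k .$$
A *test function* is a Lipschitz function $\phi$ on $[0,1]$ with $\phi(0)=0$. Its term of order $k$ is
$$\hat T_k[\phi]=\frac1n\sum_iW_{i,k}\phi(Y_i)=\int_0^1\phi'H_k,\qquad T_k[\phi]=\mathbb E\,\hat T_k[\phi].$$
RUMI keeps orders zero and one:
$$\hat F=1-H_0-H_1,\qquad \hat L(t)=\hat T_0[\phi_t]+\hat T_1[\phi_t].$$
This differs from the formula of Shankar et al. by a mean-zero term that does not depend on $t$. Our certificates use the first term that RUMI discards.

### 3.1. Assumptions

The hypothesis to be checked is the additive model of Shankar et al. when $\beta=1$, and their motif model when $\beta>1$.

> **Assumption $(A_\beta)$.** For every $i$ and $t$, the probability $\Pr(y_i(V)\le t)$, as a function of the fixed assignment $V$, is a polynomial of degree at most $\beta$ in the treatment indicators.

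We check it against sign conditions on the responses.

> **Assumption $(M_k)$.** Almost surely, $\nabla_Sy_i(V)\ge0$ for all $i$ and all $S\subseteq V$ with $1\le|S|\le k$.

Condition $(M_1)$ says that treatment never hurts. Condition $(M_2)$ adds diminishing returns. It holds for every increasing convex function of a nonnegatively weighted count of untreated neighbours, as in case (B). Condition $(M_3)$ adds that the overlap between two treatments' benefits also shrinks as others are treated.

Every response of the form $\sum_Ac_A\mathbb I\{A\subseteq V\}$ with $c_A\ge0$ satisfies all the $(M_k)$. After scaling to $[0,1]$, this covers cases (A) and (C), heterogeneous linear responses with beneficial effects, and stable queueing delays $1/(\mu-\sum_{j\in V}\lambda_j)$. None of the sign conditions bounds the order of interaction.

**Remark 1.** Every $(A_1)$ model in which treatment stochastically lowers outcomes has a version satisfying all the $(M_k)$. To see this, write a unit's law as $\mu+\sum_{j\in V}\nu_j$. Nonnegativity for every $V$ gives $\sum_j\nu_j^-\le\mu$, by comparing densities pointwise. Select neighbour $j$ with probability $\nu_j^+([0,1])$. Draw the outcome from the normalized $\nu_j^+$ if $j\in V$ and from the normalized $\nu_j^-$ otherwise, coupling the two draws by quantiles. With the remaining probability, draw a constant from the normalized $\mu-\sum_j\nu_j^-$.

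We measure departure from $(A_\beta)$ by the average improvement from treating everyone outside a unit's $\beta$ key neighbours:
$$\rho_\beta(y)=\min_{|J|\le\beta}\mathbb E_V\big[y(V)-y(V\cap J)\big],\qquad \rho_\beta=\frac1n\sum_i\mathbb E\,\rho_\beta(y_i).$$

### 3.2. Method

The first certificate is the second-order term of a single quadratic:
$$\kappa=T_2[y+y^2].$$

**Theorem 1.** *Assume $(M_2)$. Then $\kappa\ge\rho_1^2$, and the following are equivalent:*

1. *$(A_1)$ holds;*
2. *$\kappa=0$;*
3. *almost surely, each $y_i$ depends on at most one treatment.*

*Whether or not they hold, for all $t\in[0,1]$,*
$$\int_0^1|\mathbb E\hat F-F^1|\le2\sqrt\kappa,\qquad 0\le L(t)-\mathbb E\hat L(t)\le\sqrt\kappa .$$

Two neighbours who both matter always produce a positive interaction in $Y_i+Y_i^2$, even if their effects on $Y_i$ add. Diminishing returns prevents these interactions from cancelling across pairs or units. The theorem also gives the direction of the bias: in expectation, RUMI can only understate the excess burden $L(t)$.

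Under $(M_3)$, a Bonferroni inequality bounds the bias of the mean by its second-order term. That argument fails for tail risk, because $\phi_t\circ y$ need not satisfy $(M_3)$ even when $y$ is linear. We use a test function that detects interactions at every distance from $t$. For $h\in(0,1]$, define $\psi_{t,h}$ on $\mathbb R$ by $\psi_{t,h}(0)=0$ and
$$\psi_{t,h}'(y)=1+\int_{t-1}^{\max(y,\,t-1)}\frac{ds}{\max(|s-t|,h)} .$$
It is convex, and its derivative on $[0,1]$ is at most $\ell_h=3+2\log(1/h)$.

**Theorem 2.** *Assume $(M_3)$. For all $t\in[0,1]$ and $h\in(0,1]$,*
$$0\le L(t)-\mathbb E\hat L(t)\le T_2[\psi_{t,h}]+h .$$

### 3.3. Interaction Effects

The motif model of each order can also be tested with one number. Fix $\beta\ge1$ and put
$$k=\beta+1,\qquad \hat\kappa_\beta=(-1)^k\hat T_k[e^y-1],\qquad \kappa_\beta=\mathbb E\hat\kappa_\beta,\qquad \Delta_\beta=\sqrt{d^{\beta+2}/n}.$$

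**Theorem 3.**

*(a) Under $(M_k)$, we have $\kappa_\beta\ge(\rho_\beta/k^2)^k$, and $(A_\beta)$, $\kappa_\beta=0$ and $\rho_\beta=0$ are equivalent.*

*(b) The test that rejects when $\hat\kappa_\beta>e\sigma_k/\sqrt\alpha$ has level $\alpha$ under $(A_\beta)$. It has power at least $1-\alpha$ against every $(M_k)$ model with $\rho_\beta\ge C\Delta_\beta^{1/k}$.*

*(c) There is a confidence set for $F^1$ with coverage at least $1-\alpha$ whenever $(A_\beta)$ or $(M_{k+1})$ holds. Under $(A_\beta)$, its $W_1$ diameter is at most $C\Delta_\beta^{1/k}$ with probability at least $1-\alpha$.*

The set is constructed in Appendix B.

### 3.4. Inference and Risk Metrics

Suppose that $\Delta=\sqrt{d^3/n}\le1/2$, and put
$$a_1=\sqrt{2(\sigma_0^2+\sigma_1^2)/\alpha},\qquad a_2=\sigma_2\sqrt{2/\alpha},\qquad \bar\kappa=\big(\hat T_2[y+y^2]+3a_2\big)_+ .$$
Define one lower envelope and two upper envelopes:
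$$\begin{aligned}
L^-(t)&=\hat L(t)-a_1,\\
L_2^+(t)&=\hat L(t)+a_1+\sqrt{\bar\kappa},\\
L_3^+(t)&=\hat L(t)+a_1+\hat T_2[\psi_{t,\Delta}]+\ell_\Delta a_2+\Delta .
\end{aligned}$$
For $k\in\{2,3\}$, substituting $L^-$ and $L_k^+$ into the formula for $\mathrm{CVaR}_\tau$ gives an interval $I_k(\tau)$.

**Theorem 4.** *There is an event of probability at least $1-\alpha$ on which the following hold.*

*(a) Under $(A_1)$ or $(M_2)$, $\int_0^1|\hat F-F^1|\le a_1+2\sqrt{\bar\kappa}$.*

*(b) For $k\in\{2,3\}$, under $(A_1)$ or $(M_k)$, $\mathrm{CVaR}_\tau\in I_k(\tau)$ for every $\tau\in(0,1]$.*

*(c) Under $(A_1)$, the radius in (a) and the length of $I_2(\tau)$ are at most $C\sqrt\Delta$. The length of $I_3(\tau)$ is at most $C\Delta\log(1/\Delta)$.*

The sign conditions are therefore needed only when additivity fails.

A staggered rollout (Cortez et al., 2022) removes the need to know the network. Let $F^q$ be the population outcome distribution under Bernoulli$(q)$ treatment.

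**Proposition 1.** *Assume $(M_2)$, and let $\kappa'=\int(y+y^2)\,d(F^0-2F^{p/2}+F^p)$. Then $\kappa'\ge0$ and*
$$\int_0^1\Big|F^1-\Big(\frac2p-1\Big)F^p+\Big(\frac2p-2\Big)F^{p/2}\Big|\le\frac{8\sqrt{\kappa'}}{p^2}.$$

If the response laws do not change between stages, the three empirical distribution functions are unbiased and have variance at most $d/n$. Since $\kappa'=0$ under $(A_1)$, the argument for Theorem 4 then gives a valid radius that is $O((d/n)^{1/4})$ under additivity. It uses only the bound $d$.

## 4. Lower Bounds

In this section the network consists of $n/d$ disjoint cliques of size $d$.

**Theorem 5.** *Fix $\tau\in(0,1)$ and $\alpha\le0.1$, and suppose that $C\log n\le d\le cn^{1/3}$. Let $I$ be any interval that covers $\mathrm{CVaR}_\tau$ with probability at least $1-\alpha$ under every $(M_k)$ model. There is a model satisfying $(A_1)$ and all the sign conditions under which, with probability at least $1/2$,*
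$$|I|\ge\begin{cases}1,&k=1,\\ c\sqrt\Delta,&k=2,\\ c\,\Delta\log\min(d,\,n/d^3),&k\ge3.\end{cases}$$
*The last bound holds even if coverage is required only for monotone linear responses.*

When $d\ge n^\gamma$, the last bound has order $\Delta\log(1/\Delta)$, with a constant that also depends on $\gamma$. Assuming additivity outright gives intervals of length $O(\Delta/\sqrt d)$. Compared with that length, certification under $(M_3)$ costs a factor $\sqrt d\log(1/\Delta)$.

**Theorem 6.** *Suppose that $d\ge\beta+1$ and $\Delta_\beta\le c$. Among monotone linear responses, every test of $(A_\beta)$ against $\rho_\beta\ge c\Delta_\beta^{1/(\beta+1)}$ has worst-case errors of the two types summing to at least $3/4$.*

Hence the separation rate in Theorem 3(b) is minimax optimal.

**Remark 2.** When $d\ge C\log n$, condition $(M_3)$ alone does not permit uniformly consistent estimation. Let $v$ be the untreated fraction of a clique. Compare the response $(1+v^2)/2$ with the response that follows its tangent line below $v=\bar p/2$. Both satisfy $(M_3)$. They give the same data with high probability, yet differ by $\bar p^2/8$ at full rollout.

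## 5. Conclusion

Under monotonicity and diminishing returns, the trial used to compute RUMI can also test its additivity assumption and bound its bias. The best precision of the resulting CVaR intervals depends on whether two or three sign conditions are maintained. On the networks of Theorem 5 with polynomial degree, further sign conditions do not improve the rate.

**Limitations and Ethical Implications.** The sign conditions concern realized responses, not just their means, and must be justified from subject knowledge. They exclude treatments that harm some units and benefits that require a critical mass. When additivity fails, the intervals stay valid under these conditions but may be wide.

Our lower bounds use clique networks, so other networks may allow shorter intervals. For subpolynomial $d$, the bounds under $(M_3)$ can differ by a logarithmic factor. We do not claim optimality for Theorem 3(c) or Proposition 1. The constants are conservative, and we have not evaluated the method empirically.

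## References

T. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86, 2018.

S. Athey, D. Eckles, and G. Imbens. Exact p-values for network interference. *JASA*, 113, 2018.

T. Cai, M. Low, and Y. Xia. Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics*, 41, 2013.

S. Chaudhari, D. Arbour, G. Theocharous, and N. Vlassis. Distributional off-policy evaluation for slate recommendations. *AAAI*, 2024.

D. Choi. Estimation of monotone treatment effects in network experiments. *JASA*, 112, 2017.

M. Cortez, M. Eichhorn, and C. L. Yu. Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552, 2022.

M. Cortez-Rodriguez, M. Eichhorn, and C. L. Yu. Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*, 11, 2023.

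L. Dümbgen. Optimal confidence bands for shape-restricted curves. *Bernoulli*, 9, 2003.

E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 2002.

C. Gao, C. Harshaw, F. Sävje, and Y. Wang. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.

T. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.

Y. Hu, S. Li, and S. Wager. Average direct and indirect causal effects under interference. *Biometrika*, 109, 2022.

Z. Jin, G. Xu, Z. Yang, and Z. Zhang. Uniform inference on quantile effects under network interference. arXiv:2608.22286, 2026.

D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

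N. Korula, V. Mirrokni, and M. Zadimoghaddam. Online submodular welfare maximization: Greedy beats 1/2 in random order. *SIAM Journal on Computing*, 47, 2018.

M. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25, 1997.

M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53, 2007.

C. Manski. Monotone treatment response. *Econometrica*, 65, 1997.

R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26, 2002.

S. Shankar, R. Sinha, and M. Fiterau. *Estimating Counterfactual Distributions under Interference.*

A. Swaminathan et al. Off-policy evaluation for slate recommendation. *NeurIPS*, 2017.

S. Tiwari and P. Basu. Randomization tests for model specification in causal inference under network interference. arXiv:2608.22890, 2026.

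A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

H. Wang, L. Wang, and X.-H. Zhou. Design-based estimation and inference on quantile exposure effect under general interference. arXiv:2609.15454, 2026.

## Appendix A. Useful Lemmas

When $y$ and $V$ are understood, write $D_j=\nabla_jy(V)$, $D_{jl}=\nabla_{\{j,l\}}y(V)$ and $D=(D_j)_{j\in V}$. Let $V_u$ contain each unit independently with probability $u$.

The first lemma identifies RUMI with a Taylor polynomial. Compare Hu et al. (2022) for the first derivative.

**Lemma 1.** *Let $G_\phi(u)=n^{-1}\sum_i\mathbb E\,\phi(y_i(V_u))$. Then*
$$G_\phi^{(k)}(u)=\frac{k!}n\sum_i\sum_{|S|=k}\mathbb E\,\nabla_S(\phi\circ y_i)(V_u\cup S),$$
$$T_k[\phi]=\frac{(-1)^k}n\sum_i\mathbb E\sum_{\substack{S\subseteq V\\|S|=k}}\nabla_S(\phi\circ y_i)(V)=\frac{(-\bar p)^k}{k!}G_\phi^{(k)}(\bar p).$$
*Under $(A_\beta)$, $T_k[\phi]=0$ for $k>\beta$, and $\sum_{k\le\beta}T_k[\phi]=\int\phi\,dF^1$.*

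*Proof.* The expectation is multilinear in the individual inclusion probabilities, and differentiating gives the first formula. Integrating one coordinate at a time gives
$$\mathbb E\Big[f(V)\prod_{j\in S}\frac{Z_j-p}p\Big]=(-\bar p)^{|S|}\,\mathbb E\nabla_Sf(V\cup S)=(-1)^{|S|}\,\mathbb E\big[\mathbb I\{S\subseteq V\}\nabla_Sf(V)\big].$$
Sum over $S$, noting that terms with $S\not\subseteq\mathcal N_i$ vanish. Under $(A_\beta)$, the identity $\phi(y)=\int\phi'(t)\mathbb I\{y>t\}dt$ shows that $G_\phi$ has degree at most $\beta$. Expand $G_\phi(0)=\int\phi\,dF^1$ about $\bar p$. ∎

**Lemma 2.** *For any set $K$ of orders, with probability at least $1-\alpha$, all test functions satisfy*
$$\Big|\sum_{k\in K}\big(\hat T_k[\phi]-T_k[\phi]\big)\Big|\le\|\phi'\|_\infty\Big(\sum_{k\in K}\sigma_k^2/\alpha\Big)^{1/2}.$$

*Proof.* We use the variance-drop argument of Madiman and Barron (2007). Fix $t$ and put $X_i=\mathbb I\{Y_i>t\}\sum_{k\in K}W_{i,k}$. Take Hoeffding decompositions in the independent variables $Z_1,\dots,Z_n,y_1,\dots,y_n$. Each nonempty set of variables contributes to at most $d$ of the $X_i$. Orthogonality and Cauchy–Schwarz give
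$$\operatorname{Var}\sum_iX_i\le d\sum_i\mathbb EX_i^2 .$$
The products defining the weights are orthogonal, so $\mathbb EX_i^2\le\sum_{k\in K}\binom dk(\bar p/p)^k$. Thus $\operatorname{Var}\sum_{k\in K}H_k(t)\le\sum_{k\in K}\sigma_k^2$. Integrate over $t$, then apply Markov's inequality and Cauchy–Schwarz. ∎

**Lemma 3.** *Under $(M_2)$, for $U'\subseteq U\subseteq V$,*
$$0\le y(U)-y(U')\le\sum_{j\in U\setminus U'}D_j .$$
*Under $(M_3)$, also $\sum_jD_j-\{y(V)-y(\emptyset)\}\le\sum_{l<j}D_{jl}$.*

*Proof.* Under $(M_2)$, $\nabla_jy$ is increasing in its argument. Removing the elements of $U\setminus U'$ one at a time proves the first claim.

For the second, label $V=\{1,\dots,m\}$ and put $V_j=\{j,\dots,m\}$. Then $y(V)-y(\emptyset)=\sum_j\nabla_jy(V_j)$, and $(M_3)$ gives
$$D_j-\nabla_jy(V_j)=\sum_{l<j}\nabla_{\{j,l\}}y(V_l)\le\sum_{l<j}D_{jl}. \qquad∎$$

**Lemma 4.** *Under $(M_2)$, $\;k!\,\mathbb E_V\,e_k(D)\ge\rho_{k-1}(y)^k$.*

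*Proof.* The functions $\mathbb I\{j\in V\}\nabla_jy(V)$ are nonnegative and increasing in $V$. Let $\iota_j$ be their means. Harris's inequality (1960) says that increasing functions of independent variables are nonnegatively correlated. Applying it repeatedly gives $\mathbb E_Ve_k(D)\ge e_k(\iota)$.

By Lemma 3, $\sum_{j\notin J}\iota_j\ge\rho_{k-1}(y)$ whenever $|J|\le k-1$. Write $k!\,e_k(\iota)$ as a sum over ordered tuples of distinct indices, and apply this bound to each index, starting with the last. ∎

**Lemma 5.** *Assume $(M_k)$ and let $S\subseteq V$ have size $k$. If $\phi\in C^k[0,1]$ has derivatives of orders $1,\dots,k$ bounded by one in absolute value, then*
$$|\nabla_S(\phi\circ y)(V)|\le\nabla_Se^y(V),\qquad \nabla_Se^y(V)\ge k^{-k}\prod_{j\in S}D_j .$$

*Proof.* Let $P:[0,1]^S\to[0,1]$ be the multilinear interpolation of $T\mapsto y((V\setminus S)\cup T)$. Its coefficients are $\nabla_Ty((V\setminus S)\cup T)\ge0$. The chain rule gives
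$$\nabla_S(\phi\circ y)(V)=\int_{[0,1]^S}\sum_{\pi}\phi^{(|\pi|)}(P)\prod_{B\in\pi}\partial_BP\;dx,$$
where $\pi$ ranges over partitions of $S$. Every $\partial_BP$ is nonnegative and $e^P\ge1$, which proves the first claim.

For the second, keep only the partition into singletons. Use $\partial_jP\ge D_j\prod_{l\ne j}x_l$ and $\int\prod_lx_l^{k-1}dx=k^{-k}$. ∎

## Appendix B. Interaction/Motif Model

**Proof of Theorem 3.**

(a) Lemmas 1, 5 and 4, followed by Jensen's inequality, give
$$\kappa_\beta\ge\frac{\rho_\beta^k}{k^kk!}\ge(\rho_\beta/k^2)^k .$$
By Lemma 1, $(A_\beta)$ implies $\kappa_\beta=0$, which then implies $\rho_\beta=0$.

Suppose that $\rho_\beta=0$. Every assignment has positive probability and $y_i(V)\ge y_i(V\cap J)$. So almost surely each $y_i$ depends on at most $\beta$ treatments. Then $\mathbb I\{y_i(V)\le t\}$ has degree at most $\beta$, and averaging gives $(A_\beta)$.

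(b) By Lemma 2, $|\hat\kappa_\beta-\kappa_\beta|\le e\sigma_k/\sqrt\alpha$ with probability at least $1-\alpha$. Under $(A_\beta)$ we have $\kappa_\beta=0$. Under the stated alternative, (a) and $\sigma_k\le C\Delta_\beta$ give $\kappa_\beta>2e\sigma_k/\sqrt\alpha$.

(c) Let $\Phi$ be the set of $C^k$ test functions whose derivatives of orders $1,\dots,k$ are bounded by one. Under $(M_{k+1})$, Lemmas 1 and 5 show that $|G_\phi^{(k)}|\le G_{e^y-1}^{(k)}$ for $\phi\in\Phi$, and that the right side is nondecreasing. Taylor's theorem gives
$$\Big|\int\phi\,dF^1-\sum_{j\le\beta}T_j[\phi]\Big|\le\frac{\bar p^k}{k!}G^{(k)}_{e^y-1}(\bar p)=\kappa_\beta .$$
Under $(A_\beta)$ both sides are zero.

Take as the confidence set all distributions $F$ on $[0,1]$ with
$$\sup_{\phi\in\Phi}\Big|\int\phi\,dF-\sum_{j\le\beta}\hat T_j[\phi]\Big|\le\hat r,\qquad \hat r=\hat\kappa_\beta+\sqrt{2/\alpha}\,\Big\{e\sigma_k+\Big(\sum_{j\le\beta}\sigma_j^2\Big)^{1/2}\Big\}.$$
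Two applications of Lemma 2 at level $\alpha/2$ prove coverage. On the same event, $\hat r\le C\Delta_\beta$ under $(A_\beta)$.

Mollifying a 1-Lipschitz function at scale $\eta\le1$ changes it by at most $\eta$ and bounds its first $k$ derivatives by $C\eta^{1-k}$. Any two members of the set are therefore within $2\eta+C\eta^{1-k}\hat r$ in $W_1$. Take $\eta=\min(1,\Delta_\beta^{1/k})$. ∎

## Appendix C. Proofs

For one response $y$ and one set $V$, put $f=\phi\circ y$ and
$$\mathcal B_\phi=f(\emptyset)-f(V)+\sum_{j\in V}\nabla_jf(V).$$
Let $\bar{\mathbb E}$ denote expectation combined with the average over units. Lemma 1 gives
$$\int\phi\,dF^1-T_0[\phi]-T_1[\phi]=\bar{\mathbb E}\,\mathcal B_\phi. \tag{1}$$
For $\phi=\phi_t$, put $a=(y(V)-t)_+$, $m_j=\min(D_j,a)$ and $R=y(V)-y(\emptyset)$. Under $(M_2)$,
$$\mathcal B_{\phi_t}=\sum_jm_j-\min(R,a)\ge0. \tag{2}$$
The inequality holds because $\sum_jm_j\ge\min(\sum_jD_j,a)$ and, by Lemma 3, $\sum_jD_j\ge R$.

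### Proof of Theorem 1

Fix $j\ne l$ in $V$ and let $y_0=y(V\setminus\{j,l\})$. Direct expansion gives
$$\nabla_{\{j,l\}}(y+y^2)(V)=2D_jD_l+D_{jl}(1+2y_0-D_{jl})\ge2D_jD_l,$$
since $0\le D_{jl}\le D_j\le1$. By Lemma 1,
$$\kappa\ge2\,\bar{\mathbb E}\,e_2(D). \tag{3}$$
Lemma 4 and Jensen's inequality give $\kappa\ge\rho_1^2$. The three equivalences now follow as in Theorem 3(a).

For the bias, let $j^*$ maximize $D_j$ and put $Q=\sum_{j\ne j^*}D_j$. If $V$ is empty, set $Q=0$ and note that $\mathcal B_\phi=0$. We have
$$2e_2(D)=\sum_jD_j\sum_{l\ne j}D_l\ge Q^2,$$
so (3) gives $\bar{\mathbb E}Q\le\sqrt\kappa$. Also
$$\mathcal B_\phi=\big[f(\emptyset)-f(V\setminus\{j^*\})\big]+\sum_{j\ne j^*}\nabla_jf(V).$$
If $\phi$ is 1-Lipschitz, each of these two terms is at most $Q$ in absolute value, the first by Lemma 3. Taking $\phi'=\operatorname{sign}(\mathbb E\hat F-F^1)$ in (1) proves the integrated bound.

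For $\phi=\phi_t$ the first term is nonpositive. With (2), this gives $0\le\mathcal B_{\phi_t}\le Q$, and (1) finishes the proof. ∎

### Proof of Theorem 2

The lower bound follows from (1) and (2). For the upper bound, write $\psi=\psi_{t,h}$. By (1) and Lemma 1, it suffices to prove, for every $V$,
$$\mathcal B_{\phi_t}\le h+\sum_{l<j}\nabla_{\{j,l\}}(\psi\circ y)(V). \tag{4}$$

Put $M=\sum_jm_j$ and $b=\max(a,h)$. Since $\min(\sum_jD_j,a)=\min(M,a)$, identity (2) and the second part of Lemma 3 give
$$\mathcal B_{\phi_t}\le(M-a)_++\sum_{l<j}D_{jl}.$$
Apply Bonferroni's inequality to independent events with probabilities $m_j/b$. It gives $M/b-e_2(m)/b^2\le1$. As $0\le b-a\le h$, we obtain
$$\mathcal B_{\phi_t}\le h+\sum_{l<j}\Big(D_{jl}+\frac{m_jm_l}{b}\Big). \tag{5}$$

Next, $y(V\setminus\{j,l\})=y(V)-D_j-D_l+D_{jl}$, and $\psi'\ge1$ on $\mathbb R$. Hence
$$\nabla_{\{j,l\}}(\psi\circ y)(V)\ge D_{jl}+\int_0^{D_j}\!\!\int_0^{D_l}\psi''(y(V)-r-s)\,ds\,dr .$$
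The integrand is nonnegative. If $a>0$, then on $[0,m_j]\times[0,m_l]$ its argument lies in $[t-a,t+a]$, where $\psi''\ge1/b$ almost everywhere. The integral is therefore at least $m_jm_l/b$. This also holds when $a=0$, since then $m_j=0$. So (5) implies (4). ∎

### Proof of Theorem 4

Apply Lemma 2 at level $\alpha/2$ with $K=\{0,1\}$ and with $K=\{2\}$. On the resulting event,
$$\int_0^1|\hat F-\mathbb E\hat F|\le a_1,\qquad \sup_t|\hat L(t)-\mathbb E\hat L(t)|\le a_1,$$
$$|\hat T_2[y+y^2]-\kappa|\le3a_2,\qquad \sup_t|(\hat T_2-T_2)[\psi_{t,\Delta}]|\le\ell_\Delta a_2 .$$
Under the respective sign conditions, Theorems 1 and 2 give (a) and $L^-\le L\le L_k^+$. Under $(A_1)$ the same conclusions hold, because the bias and all second-order means vanish by Lemma 1. The CVaR formula is monotone in $L$, which proves (b).

Under $(A_1)$ we have $\bar\kappa\le6a_2$, so
$$L_2^+-L^-\le2a_1+\sqrt{6a_2},\qquad L_3^+-L^-\le2a_1+2\ell_\Delta a_2+\Delta .$$
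Finally, $a_1,a_2\le C\Delta$ and $|I_k(\tau)|\le\sup_t(L_k^+-L^-)/\tau$. ∎

### Proof of Proposition 1

Fix one response $y$. Let $G(u)=\mathbb E(y+y^2)(V_u)$ and
$$\rho(u)=\min_{|J|\le1}\mathbb E[y(V_u)-y(V_u\cap J)].$$
By $(M_2)$, $y(V)-y(V\cap J)$ is increasing in $V$, so $\rho$ is nondecreasing. Theorem 1 and Lemma 1, applied at treatment probability $1-u$, give $G''(u)\ge2\rho(u)^2/u^2\ge2\rho(u)^2$.

Put $u_1=1-p/2$. Then
$$G(1)-2G(u_1)+G(\bar p)=\int_{\bar p}^1\big(\tfrac p2-|u-u_1|\big)G''(u)\,du\ge\tfrac{p^2}{4}\rho(u_1)^2 .$$
Averaging gives $\kappa'\ge0$ and $\bar{\mathbb E}\rho(u_1)\le2\sqrt{\kappa'}/p$.

Replace each $y$ by $y(\cdot\cap J)$, with $J$ optimal at $u_1$. This leaves $F^1$ unchanged and moves each of $F^{p/2}$ and $F^p$ by at most $2\sqrt{\kappa'}/p$ in $W_1$. It also makes $F^q$ affine in $q$, so the stated extrapolation becomes exact. The absolute values of the two extrapolation coefficients sum to at most $4/p$. ∎

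### Proof of Theorem 5

We use two fuzzy hypotheses (Tsybakov, 2009). Let $N=n/d$. In a given clique, let $\epsilon$ be the untreated fraction minus $\bar p$. Full rollout corresponds to $\epsilon=-\bar p$. In the trial, $\mathbb E\epsilon^{2j}\le C_jd^{-j}$.

Put $\epsilon_0=\bar p/4$. Since $d\ge C\log n$, Hoeffding's inequality shows that all cliques have $|\epsilon|\le\epsilon_0$ with probability at least $0.99$.

**The case $k=1$.** Compare $y_i\equiv1$ with the monotone response that equals $1$ unless the whole clique is treated, when it equals $0$. The data agree with probability at least $0.99$, and the CVaRs are $1$ and $0$. Under the first model, $I$ contains both values with probability at least $0.99-2\alpha$.

**A common construction for $k\ge2$.** Each clique independently draws one response function, which all its members share. The resulting model has fixed potential outcomes.

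The ingredients are a smooth function $m\ge0$ supported inside $(0,1)$, a smooth slope $B>0$, and a link $s$. We require $b=Bm$ to be unimodal. Let $\lambda_+$ and $\lambda_-$ be the positive and negative parts of $b'$. Each has mass $b_*=\max b$. With $m_*=\int m$, we also require
$$m_*+b_*\le\tfrac12\min(\tau,1-\tau).$$

Draw $U$, $U_+$ and $U_-$ with densities proportional to $m$, $\lambda_+$ and $\lambda_-$. Let $J$ be a uniform member of the clique. The two priors are as follows.

| Probability | Prior $\Pi_0$ | Prior $\Pi_1$ |
|---|---|---|
| $m_*$ | the constant $U$ | $U+B(U)s(\epsilon)$ |
| $b_*$ | $U_+$ if $J$ is treated, otherwise $U_-$ | a constant with density proportional to $p\lambda_++\bar p\lambda_-$ |
| remainder | a constant from a filler density | a constant from the same filler density |

Unimodality gives $U_+\le U_-$. So every model drawn from $\Pi_0$ is monotone, linear and additive.

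Choose the filler density constant on each half of $[0,1]$, in such a way that $\Pi_1(y(\emptyset)>1/2)=\tau$. Its contribution to the outcome density is then at least $\min(\tau,1-\tau)$ everywhere.

Given the treatments, the laws of a clique's outcome under $\Pi_1$ and $\Pi_0$ differ by
$$r_\epsilon=m_\epsilon-m+\epsilon b',$$
where $m_\epsilon$ is the image of $m$ under $u\mapsto u+B(u)s(\epsilon)$. In both cases below, this image has a density when $|\epsilon|\le\epsilon_0$. The squared Hellinger distance for that clique is then at most $C\|r_\epsilon\|_\infty^2$. It is subadditive over cliques, so the laws $P_0,P_1$ of the full data satisfy
$$\mathrm{TV}(P_0,P_1)\le0.01+C\Big(N\,\mathbb E\big[\|r_\epsilon\|_\infty^2\mathbb I\{|\epsilon|\le\epsilon_0\}\big]\Big)^{1/2}. \tag{6}$$

Let $\theta_j$ be the CVaR of $y(\emptyset)$ under $\Pi_j$, and put $\phi=\phi_{1/2}$. The value $t=1/2$ minimizes the CVaR formula for $\Pi_1$ and is feasible for $\Pi_0$. Integrating $\phi$ against $r_{-\bar p}$ gives
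$$\tau(\theta_1-\theta_0)\ge\int\big[\phi\big(u+B(u)s(-\bar p)\big)-\phi(u)+\bar pB(u)\phi'(u)\big]m(u)\,du. \tag{7}$$

Suppose that (6) is at most $0.1$ and that $g=\theta_1-\theta_0\ge c\Delta$. The realized $F^1$ is an empirical distribution of $N$ independent draws, and CVaR is $1/\tau$-Lipschitz in $W_1$. Hence
$$\mathbb E_{\Pi_j}|\mathrm{CVaR}_\tau-\theta_j|\le\frac1{2\tau\sqrt N}=\frac{\Delta}{2\tau d}.$$
As $d$ is large, the realized CVaR lies within $g/3$ of $\theta_j$ with probability at least $0.95$. Coverage and the bound on total variation now give
$$P_0(\inf I\le\theta_0+g/3)\ge0.85,\qquad P_0(\sup I\ge\theta_1-g/3)\ge0.75 .$$
So $|I|\ge g/3$ with probability at least $1/2$ under some model drawn from $\Pi_0$. It remains to choose $m$, $B$ and $s$.

**The case $k=2$.** Let $m$ be a fixed smooth unimodal bump of small mass on $[0.7,0.8]$. Take $B\equiv\eta\le0.1$ and $s(\epsilon)=\max(\epsilon,-\epsilon_0)$. The link is increasing and convex, so $(M_2)$ holds.

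For $|\epsilon|\le\epsilon_0$, Taylor's theorem gives $\|r_\epsilon\|_\infty\le C\eta^2\epsilon^2$. Since $N/d^2=\Delta^{-2}$, bound (6) is at most $0.01+C\eta^2/\Delta$. Choose $\eta=c\sqrt\Delta$. The right side of (7) equals $\frac34\bar p\,\eta\,m_*$, so $g\ge c\sqrt\Delta$.

**The case $k\ge3$.** Take $s(\epsilon)=\epsilon$. All responses are now monotone and linear, so they satisfy every $(M_k)$.

Put $w=\bar p/10$. Fix a smooth unimodal function $\chi$, symmetric about $1/2$, that equals one on $|u-1/2|\le w/2$ and vanishes for $|u-1/2|\ge w$. Define
$$\delta=c_1\Delta,\qquad r=\max(\sqrt\Delta,\,d^{-1/4}),\qquad B(u)=\frac2{\bar p}\sqrt{(u-\tfrac12)^2+r^2},\qquad m=\frac{\delta\chi}{B^2}.$$
The restrictions on $d$ ensure $r\le w^2$. On the support of $\chi$ we then have $B\le0.3$, so all outcomes lie in $[0,1]$. The function $b=\delta\chi/B$ is unimodal, and $m_*+b_*\le C\delta/r\le C\sqrt\Delta$ is small.

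For $|\epsilon|\le\epsilon_0$ we have $|\epsilon B'|\le1/2$, so $\Phi_\epsilon(u)=u+\epsilon B(u)$ is a diffeomorphism. The image of a density $q$ is
$$(\Phi_{\epsilon*}q)(\Phi_\epsilon(u))=\frac{q(u)}{1+\epsilon B'(u)} .$$
Differentiating against smooth functions gives
$$\partial_\epsilon^jm_\epsilon=(-\partial_y)^j\,\Phi_{\epsilon*}(B^jm).$$
At $\epsilon=0$ the first derivative is $-b'$, which cancels in $r_\epsilon$. The second derivative is $\delta\chi''$.

For the third derivative, note that $B^3m=\delta\chi B$ and $\partial_y=(1+\epsilon B')^{-1}\partial_u$. On the support of $\chi$, for $j\le4$,
$$|B^{(j)}|\le CB^{1-j},\qquad |\chi^{(j)}|\le CB^{-j}.$$
Each differentiation thus costs at most a factor $C/B$, and $\|\partial_\epsilon^3m_\epsilon\|_\infty\le C\delta/r^2\le C\delta\sqrt d$. Consequently
$$\|r_\epsilon\|_\infty\le C\delta\big(\epsilon^2+\sqrt d\,|\epsilon|^3\big).$$
Bound (6) is at most $0.01+C\delta/\Delta$, which is at most $0.1$ for small $c_1$.

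The bracket in (7) vanishes for $u<1/2$. For $u>1/2$ we have $\bar pB(u)\ge2(u-\frac12)$, so the bracket equals $\bar pB(u)-(u-\frac12)\ge\bar pB(u)/2$. Therefore
$$\tau g\ge\frac{\bar p^2\delta}{4}\int_0^{w/2}\frac{dx}{\sqrt{x^2+r^2}}\ge\frac{\bar p^2\delta}{4}\log\frac wr\ge\frac{\bar p^2\delta}{8}\log\frac1r .$$
Since $\log(1/r)=\frac14\log\min(d,n/d^3)$, the proof is complete. ∎

### Proof of Theorem 6

Let $k=\beta+1$. Each clique again draws one shared response independently. With probability $1/2$ it is a constant, uniform on $[0,1]$. Otherwise it is
$$y(V)=U+\eta\sum_{l=1}^k\big[\omega_l\,\mathbb I\{J_l\in V\}+(1-\omega_l)\xi_l\big].$$
Here $k\eta\le1/2$, and $U$ has a fixed smooth density $f$ supported inside $(0,1/2)$. The $J_l$ are uniform in the clique and the $\xi_l$ are Bernoulli$(\bar p)$, all independent. The vector $\omega\in\{0,1\}^k$ is drawn independently. It is uniform among vectors with an odd number of zeros under $\Pi_0$, and among those with an even number under $\Pi_1$.

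All responses are monotone and linear. Under $\Pi_0$ they depend on at most $\beta$ treatments, so $(A_\beta)$ holds.

Let $E$ shift a density by $\eta$. Given the treatments, the $l$th summand acts on the density as $1+(\bar p+\epsilon)(E-1)$ if $\omega_l=1$, and as $1+\bar p(E-1)$ otherwise. By the binomial theorem, the two outcome densities differ by
$$2^{-k}\epsilon^k(E-1)^kf,$$
whose supremum norm is at most $C(\eta|\epsilon|)^k$. Both densities are at least $1/2$ on $[0,1]$. The Hellinger argument for (6), with no exceptional event, gives
$$\mathrm{TV}(P_0,P_1)\le C\eta^k\sqrt{N/d^k}=C\eta^k/\Delta_\beta .$$
This is at most $0.1$ for $\eta=c\Delta_\beta^{1/k}$.

Under $\Pi_1$, a clique has a nonconstant response with all $\omega_l=1$ and distinct $J_l$ with probability at least $2^{-k}k!/k^k$. In that case $\rho_\beta(y)=\bar p\eta$. Since $N\ge\Delta_\beta^{-2}$ is large, $\rho_\beta\ge c\eta$ with probability at least $0.95$. The two worst-case errors of any test therefore sum to at least $1-0.1-0.05>3/4$. ∎
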